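\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{How Much Over-Parametrization Accelerates Gradient Descent:\\
Learning a single teacher neuron from few samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide networks are often trained in fewer iterations than narrow ones. Wang and Abernethy studied this effect for $K$ student neurons that learn one quadratic teacher neuron in dimension $d$. They bounded the gain from below, assuming infinitely many samples and an unproved approximation of the dynamics. We remove both assumptions and determine the gain. With $n\gtrsim d\log d$ samples, initial variance $\sigma^2$ and a small enough step size $\eta$, gradient descent finds the teacher at iteration
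$(1\pm\delta)\eta^{-1}\max\{\frac16\log\frac1{K\sigma^2},\frac14\log d\}$, and not earlier. We also show that $n\gtrsim d$ samples and two neurons suffice for exact recovery, whereas one neuron can be trapped forever when $n\ll d\log d$. The best previous guarantee for this loss at the optimal sample size needed $K\gtrsim\log d$.
\end{abstract}

\section{Introduction}

A larger neural network often reaches a given error after fewer gradient steps than a smaller one \cite{LSS}. For linear models, extra depth was shown to act as a preconditioner \cite{ACH}. To isolate the effect of width, Wang and Abernethy \cite{WA} proposed the following test case. A teacher neuron $w_*\in\R^d$ labels independent inputs $x_i\sim N(0,I_d)$ by $y_i=(x_i^\top w_*)^2$. A student with $K$ neurons, the columns of $W\in\R^{d\times K}$, is trained by gradient descent (GD):
\begin{equation}\label{obj}
f(W):=\frac1{4n}\sum_{i=1}^n\big(|W^\top x_i|^2-y_i\big)^2,\qquad
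W_{t+1}=\Phi(W_t):=W_t-\eta\nabla f(W_t).
\end{equation}
The case $K=1$ is phase retrieval. In their experiments GD spends a long time on a plateau, which gets shorter as $K$ grows. Their main theorem bounds from below the difference between the squared distances to the teacher of a one-neuron and a $K$-neuron student. It is stated for the population gradient, and it assumes inequalities on the interaction of the neurons that were observed in simulations.

We analyze (\ref{obj}) itself, with no assumption on the trajectory, and obtain three results.
\begin{itemize}
\item Theorem~\ref{thm:main} gives matching upper and lower bounds on the length of the plateau, for every width, when $n\gtrsim d\log d$. To leading order, width saves $\frac1{6\eta}\log K$ iterations until $K\sigma^2=d^{-3/2}$, and nothing more beyond that point.
\item Theorem~\ref{thm:shift} resolves the gain for small widths such as $K=2$. From a small initialization, the learning curve of the wide student is that of one neuron, advanced by an explicit number of iterations.
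\item Theorem~\ref{thm:two} treats $n\gtrsim d$. For every $K\ge2$ there is no spurious local minimum and GD recovers the teacher. For $K=1$ there are spurious local minima as long as $n\le c\,d\log d$.
\end{itemize}

\section{Related works}

\noindent\textbf{Over-parametrization:}
Martin, Bach and Biroli \cite{MBB} solve the population gradient flow of quadratic networks up to an implicit scalar equation, and find its long-time rates. Escape times of one-pass SGD at different widths are studied in \cite{AKLS,BRLSC}. These analyses do not cover a fixed sample that is reused at every step. Near the solution, extra neurons are known to slow GD down to a polynomial rate \cite{XD,XDD}.

\smallskip\noindent\textbf{Quadratic activation and matrix sensing:}
Over-parametrized GD from a small initialization is well understood under the restricted isometry property \cite{LMZ,SS}. That property fails for (\ref{obj}) unless $n\gtrsim d^2$. For $n\gtrsim d$, the landscape of (\ref{obj}) was shown to be benign for $K\ge d$ in \cite{MVZ}, and for $K\gtrsim\log d$ by McRae \cite{M1}. Constant width was known to suffice for a different objective, the amplitude loss \cite{M2}. Theorem~\ref{thm:two} lowers the width needed for (\ref{obj}) to $2$ and shows that this is optimal.

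\smallskip\noindent\textbf{Learning a single neuron:}
For $K=1$, Chen, Chi, Fan and Ma \cite{CCFM} prove that randomly initialized GD leaves the plateau in $O(\log d)$ steps when $n\gtrsim d\log^{13}d$. Theorem~\ref{thm:main} needs only $n\gtrsim d\log d$, covers all $K$, and has the sharp constant. In exchange, it requires $\eta\lesssim\min\{1,\sqrt n/d\}$, while they allow a constant step. Kova\v{c}evi\'c et al.\ \cite{KJWSM} reach $n\gtrsim d$ by truncating the activation. The landscape for $K=1$ is benign when $n\gtrsim d\log d$ \cite{CHLW}. Liu, Wang and Wu \cite{LWW} asked whether this persists for $n=o(d\log d)$, and showed that one-point convexity fails there. Theorem~\ref{thm:two} answers their question in the negative.

\section{Preliminaries}

\noindent\textbf{Notations and assumptions:}
We normalize $|w_*|=1$. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The entries of $W_0$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the data, and
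\[
\omega:=K\sigma^2\le 1/(10d).
\]
We write $\Eh$ for the average over the sample and $\|\rho\|_n:=(\Eh\rho^2)^{1/2}$. For an input $x$ we put
\[
u:=W^\top x,\qquad v:=w_*^\top x,\qquad z:=x-vw_*,\qquad r:=|u|^2-v^2 .
\]
The parallel and perpendicular components of $W$ are $a:=W^\top w_*$ and $W^\perp:=W-w_*a^\top$. The matrix $Q:=W^\top W$ has trace $s$, largest eigenvalue $\mu$ and smallest eigenvalue $\lambda$. The quantity
\[
g:=3-s-2\mu
\]
will serve as a growth rate of the parallel component. A subscript $t$ refers to $W_t$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute, unless a subscript shows a dependence.

\smallskip\noindent\textbf{Metric of the progress:}
We use the distance computed in \cite{WA},
\[
\dist^2(W,w_*):=\min_{|q|=1}\|W-w_*q^\top\|_F^2=s+1-2|a| .
\]

\noindent\textbf{Gradient descent dynamics:}
Let $G:=\Eh\, rxx^\top$ and $M:=\Eh\, v^2xx^\top$. Then $\nabla f=GW$, and the Hessian is
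\[
H[V,V]=\Eh\big[r|V^\top x|^2+2\langle u,V^\top x\rangle^2\big]\ \ge\ -\langle V,MV\rangle .
\]
For symmetric $A$ let $q_A:=x^\top Ax$, so that $\E q_Aq_B=\tr A\tr B+2\langle A,B\rangle$. The population versions $F,\bar G,\bar H$ of $f,G,H$ are therefore
\begin{align}
4F&=(s-1)^2+2\|WW^\top-w_*w_*^\top\|_F^2=(s-1)^2+2\|Q\|_F^2-4|a|^2+2,\label{F}\\
\bar G&=(s-1)I+2WW^\top-2w_*w_*^\top,\notag\\
\bar HV&=\bar GV+2\langle W,V\rangle W+2(WV^\top+VW^\top)W.\notag
\end{align}
We will use three consequences:
\begin{align}
4F&\ge(s-1)^2+2(|a|^2-1)^2+4|W^\perp a|^2,\label{Flow}\\
\bar H(w_*b^\top)&=w_*\big((s-3)b+2Qb\big)^\top+O(\sqrt s\,|a||b|),\label{Hpar}\\
\bar H[V,V]&\ge(s-1+2\lambda)\|V\|_F^2-2|V^\top w_*|^2.\label{Hlow}
\end{align}
The last one holds because $\|W^\top V\|_F^2+\tr((W^\top V)^2)\ge0$ and $\|WV^\top\|_F^2\ge\lambda\|V\|_F^2$.

\section{Analysis}

We first compare $f$ with $F$ and describe the end of the training. We then measure the plateau, and finally turn to linearly many samples.

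\subsection{What remains of the population dynamics with few samples?}

For $n\ll d^2$ the matrices $G$ and $H$ do not concentrate uniformly in $W$. However, the errors come from a small fraction of the samples.

\begin{lemma}\label{lem:conc}
Let $\eps>0$ be small, $d\ge C_\eps$ and $n\ge C_\eps d$. With probability at least $1-C_\eps/d$:
\begin{itemize}
\item[(a)] $\Eh v^8\le106$, and $|\Eh v^4-3|$, $\|\Eh xx^\top-I\|$ and $\||x|^2/d-1\|_n$ are at most $\eps$.
\item[(b)] $\|\Eh\rho\, xx^\top\|\le C\big(\|\rho\|_n+\frac dn\max_i\rho_i\big)$ for all weights $\rho_i\ge0$.
\item[(c)] For all symmetric $A,B$ there is a set $E$ of at most $\eps^8n$ samples such that
$|\Eh q_Aq_B\one_{E^c}-\E q_Aq_B|\le\eps\|A\|_*\|B\|_*$.
\item[(d)] For every set $S$ of $m:=\lfloor d\sqrt{d/n}\rfloor$ samples, the $m$ singular values of the matrix $Z_S$ with rows $z_i^\top$, $i\in S$, lie in $(1\pm\eps)\sqrt d$.
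\end{itemize}
\end{lemma}

Let $\cD:=\{W:\||u|^2\|_n\le5\}$, which is convex, and $\cL:=\{W:4f(W)\le3.1\}$. Let $L:=C(1+d/\sqrt n)$ with $C$ large.

\begin{lemma}\label{lem:approx}
On the event of Lemma~\ref{lem:conc}, the following hold for every $K$.
\begin{itemize}
\item[(a)] For all $W$, $f\ge(1-3\eps)F$ and $\dist^2(W,w_*)+|s-1|+||a|-1|\le C\sqrt f$.
\item[(b)] On $\cD$ we have $s\le6$, $\|G\|\le L$, $\|H\|\le L$, and
\begin{gather*}
(\nabla f)^\top w_*=(s-3)a+2Qa+O(\eps),\qquad \tfrac1{dK}\tr H=s-1+2s/K+O(\eps),\\
H[w_*b^\top,w_*b^\top]\le(-g+C|a|+C\eps)|b|^2 .
\end{gather*}
\item[(c)] $\cL\subset\cD$, and $f(W-\theta\nabla f)\le f(W)-\frac\theta2\|\nabla f\|_F^2$ for $W\in\cL$ and $0\le\theta\le1/L$.
\item[(d)] Suppose that $\frac dn\max_iv_i^2\le\eps^2$. Then $\|M-I-2w_*w_*^\top\|\le C\eps$, and on $\cD$
\[
G\succeq\bar G-C\eps I,\qquad H\succeq\bar H-C\eps I,\qquad\|(H-\bar H)(w_*b^\top)\|_F\le C\eps|b| .
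\]
\end{itemize}
\end{lemma}

The proofs are in Appendix~\ref{app:conc}. Since $\max_iv_i^2\le4\log n$ with probability at least $1-2/n$, the hypothesis of (d) is met when $n\ge C_\eps d\log d$. This is our only use of the factor $\log d$ in the sample size. For the population gradient, Lemma~\ref{lem:approx} holds with $L=C$, so Theorems~\ref{thm:main} and~\ref{thm:shift} also cover the setting of \cite{WA}.

\subsection{What happens once the student is correlated with the teacher?}

\begin{lemma}\label{lem:grad}
On the event of Lemma~\ref{lem:conc}, every $W\in\cD$ satisfies
\[
4f\le2g+C(\|\nabla f\|_F+\eps),\qquad g|a|\le\|\nabla f\|_F+C\eps .
\]
If $W\in\cL$ and $|a|\le0.1$, then $g\ge0.1$ and $\mu\le0.8$.
\end{lemma}

In Lemmas~\ref{lem:end}--\ref{lem:vol} we fix a small $\kappa>0$ and set $\eps=\kappa^5$. We condition on data that satisfy Lemma~\ref{lem:conc} and the hypothesis of Lemma~\ref{lem:approx}(d), and we assume $\eta L\le\eps$. In particular, GD never leaves $\cL$.

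\begin{lemma}[final stage]\label{lem:end}
If $W_0\in\cL$ and $|a_0|\ge\kappa^2$, then $|a_t|\ge\kappa^2$ for all $t$. Moreover, $\sqrt{f(W_t)}\le\min\{\kappa,\,C/(\eta t-C_\kappa)\}$ for $\eta t>C_\kappa$.
\end{lemma}

The proofs are in Appendix~\ref{app:end}. The local linear rate stated for all $K$ in \cite[Lemma 1]{WA} fails for $K\ge2$, in line with \cite{XDD,MBB}. Indeed, at $W=[w_*,\xi]$ with $\xi\perp w_*$ small, a population step multiplies $\dist^2$ by at least $1-6\eta|\xi|^2$.

\subsection{How long does gradient descent stay on the plateau?}

By Lemma~\ref{lem:end}, it remains to find the time spent in $\cP:=\{W\in\cL:|a|<\kappa^2\}$. We cannot follow $a_t$ directly, because $|a_0|\lesssim d^{-1/2}$ is far below the error $\eps$ in Lemma~\ref{lem:approx}. Instead we study how the iterates depend on $W_0$. Say that $V\in\R^{d\times K}$ \emph{lies in the cone} if $\|V^\perp\|_F\le|V^\top w_*|/\kappa$.

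\begin{lemma}[invariant cone]\label{lem:cone}
Let $W,W'\in\cP$ and suppose that $V=W-W'$ lies in the cone. Then so does $V_+=\Phi(W)-\Phi(W')$, and
$|V_+^\top w_*|\ge e^{\eta(g(W)-C\kappa)}|V^\top w_*|$.
\end{lemma}

\begin{lemma}[accumulated growth]\label{lem:noise}
If $W_0,\dots,W_t\in\cP$ and $s_t\ge\kappa$, then
\[
\textstyle\sum_{j<t}\eta(1-s_j-2\mu_j)\ge\frac12\log\frac1{s_0}-C\kappa\eta t-C_\kappa .
\]
\end{lemma}

A lower bound on the time needs an inequality in the opposite direction, which the one-sided bounds on $G$ and $H$ do not give. We obtain it from the fact that GD cannot expand volume indefinitely inside a bounded set. Define
\[
\Omega:=\{W:s\le1.1\,\omega d,\ \Eh|u|^4\le0.05\},\qquad \ell:=\tfrac12\log\tfrac1{\omega d}.
\]
The set $\Omega$ is convex and symmetric. It lies in $\cL$ because $r^2\le|u|^4+v^4$. When $s\le0.11$ we have $\E|u|^4\le3s^2<0.04$. Hence Chebyshev's inequality gives $\Pr(W_0\notin\Omega)\le C/d$, jointly over $W_0$ and the data.

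\begin{lemma}[volume bound]\label{lem:vol}
Fix $T$. For all $W_0\in\Omega$ outside a set of probability at most $(\eta T+1)e^{-dK}$,
\[
\textstyle\sum_{j<t}\eta(1-s_j-2s_j/K)\le\ell+C\eps\eta t+C\qquad\text{for all }t\le T .
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:plateau}. Together they give our main result.

\begin{theorem}[length of the plateau]\label{thm:main}
For every $\delta\in(0,\frac12)$ there is $C_\delta$ such that the following holds. Let $d\ge C_\delta$, $n\ge C_\delta\, d\log d$ and $\eta\le\min\{1,\sqrt n/d\}/C_\delta$. Let $K\ge1$ and $0<K\sigma^2\le1/(10d)$, and put
\[
\tau_K:=\max\Big\{\frac16\log\frac1{K\sigma^2},\ \frac14\log d\Big\}.
\]
Then, with probability at least $1-\delta$,
\begin{align*}
\dist^2(W_t,w_*)&\ge1-\delta&&\text{whenever }\eta t\le(1-\delta)\tau_K,\\
\dist^2(W_t,w_*)&\le\min\Big\{\delta,\ \frac C{\eta t-(1+\delta)\tau_K}\Big\}&&\text{whenever }\eta t>(1+\delta)\tau_K .
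\end{align*}
\end{theorem}

To compare with \cite{WA}, let $W_t^{\#1}$ and $W_t^{\#K}$ be students of widths $1$ and $K$ with the same $\sigma$ and $\eta$. With probability at least $1-2\delta$,
\[
\dist^2(W_t^{\#1},w_*)-\dist^2(W_t^{\#K},w_*)\ge1-2\delta\qquad\text{whenever }(1+\delta)\tau_K<\eta t\le(1-\delta)\tau_1 .
\]
Here $\tau_1-\tau_K=\frac16\log\min\{K,K_*\}$, where $K_*:=\max\{1,\sigma^{-2}d^{-3/2}\}$. For example, if $\sigma^2=d^{-3}$, then $d^{3/2}$ neurons halve the plateau, and more neurons do not shorten it further.

The upper bound on the time uses a pair of trajectories to show that the slow initial points form a thin set. This idea is due to Jin et al.\ \cite{JGNKJ} near a single saddle. Invariant cones, a classical tool of hyperbolic dynamics, extend it to the whole plateau.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tau=\tau_K$. Choose $\kappa$ small in terms of $\delta$, and then $C_\delta$ large. The assumptions of Lemmas~\ref{lem:end}--\ref{lem:vol} hold with probability at least $1-C_\kappa/d$. Since $\tau\ge\frac14\log d$, we may assume that each constant $C_\kappa$ below is at most $\kappa\tau$.

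\emph{Upper bound on the time.} Let $T=\lceil(1+\delta/2)\tau/\eta\rceil$. Call $W_0\in\Omega$ \emph{slow} if $W_0,\dots,W_T\in\cP$. We claim that a slow point satisfies
\begin{equation}\label{sumg}
\textstyle\sum_{j<T}\eta g_j\ \ge\ \min\{3\eta T,\ 2\eta T+\ell\}-C\kappa\tau\ \ge\ \frac12\log\frac1\omega+\delta\tau-C\kappa\tau .
\end{equation}
We have $g_j\ge3-3\kappa$ whenever $s_j<\kappa$. This proves the first inequality if $s_j<\kappa$ for all $j\le T$. Otherwise, apply Lemma~\ref{lem:noise} at the last $t\le T$ with $s_t\ge\kappa$, and use $g_t\ge0$ and $g_j\ge2$ for $j>t$. The second inequality holds because $3\tau$ and $2\tau+\ell$ are both at least $\frac12\log\frac1\omega$.

Now take two slow points with the same perpendicular component. Their difference lies in the cone, and at time $T$ their parallel components differ by at most $2\kappa^2$. By Lemma~\ref{lem:cone} and (\ref{sumg}), they differed by at most $\sqrt\omega\,e^{-\delta\tau/2}$ at time $0$. The unit ball of $\R^N$ has volume at most $(2\pi e/N)^{N/2}$. Hence, for every fixed $b$,
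\begin{equation}\label{ball}
\Pr\big(|N(0,\sigma^2I_K)-b|\le\theta\sqrt\omega\big)\le(\sqrt e\,\theta)^K .
\end{equation}
As $a_0$ is independent of $W_0^\perp$, the point $W_0$ is slow with probability at most $\sqrt e\,d^{-\delta/8}$. If $W_0\in\Omega$ is not slow, Lemmas~\ref{lem:end} and~\ref{lem:approx}(a) give the second assertion.

\emph{Lower bound on the time.} Now let $T=\lfloor(1-\delta)\tau/\eta\rfloor$, and let $J$ be the Jacobian of $W_0\mapsto W_T$. A Gaussian of variance $\sigma^2$ conditioned on a convex set satisfies $\operatorname{Var}h\le\sigma^2\E|\nabla h|^2$ \cite{BL}. The map $W_0\mapsto a_T$ is odd and $\Omega$ is symmetric, so $a_T$ has mean zero on $\Omega$. Summing over its $K$ coordinates gives
\begin{equation}\label{poin}
\E\big[|a_T|^2\one_\Omega\big]\le\E\big[\omega\|J\|^2\one_\Omega\big].
\end{equation}
The matrix $J$ is the product of the positive matrices $I-\eta H_j$. By (\ref{Hlow}) and Lemma~\ref{lem:approx}(d),
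\begin{equation}\label{jac}
\textstyle\log\|J\|\le2\eta T+\sum_{j<T}\eta(1-s_j-2\lambda_j)+C\eps\tau\le3\eta T+C\eps\tau .
\end{equation}
If $\tau=\frac16\log\frac1\omega$, this already gives $\omega\|J\|^2\le e^{-\delta\tau}$ on $\Omega$.

Suppose instead that $\tau=\frac14\log d$, and let $W_0$ satisfy the conclusion of Lemma~\ref{lem:vol}. Let $t_1$ be the last time $t\le T$ with $W_t\in\cP$. Let $t_2$ be the last time $t\le t_1$ with $s_t\ge\kappa$. Set either time to $0$ if it does not exist. By Lemma~\ref{lem:end}, all iterates before $t_1$ lie in $\cP$, and the indices $j\ge t_1$ contribute at most $C\kappa\tau$ to the sum in (\ref{jac}). Subtracting Lemma~\ref{lem:noise} from Lemma~\ref{lem:vol} at time $t_2$ gives
\[
\textstyle\sum_{j<t_2}\eta(\mu_j-s_j/K)\le C\kappa\tau .
\]
Since $s\le\lambda+(K-1)\mu$, we have
\[
s/K-\lambda\le\min\{s/K,\ K(\mu-s/K)\}\le\sqrt{s(\mu-s/K)} .
\]
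Use the Cauchy--Schwarz inequality for $j<t_2$, and $s_j<\kappa$ for $t_2<j<t_1$. This yields $\sum_{j<t_1}\eta(s_j/K-\lambda_j)\le C\sqrt\kappa\,\tau$. By Lemma~\ref{lem:vol} at time $t_1$, the sum in (\ref{jac}) is then at most $\ell+C\sqrt\kappa\,\tau$. Therefore
\[
\omega\|J\|^2\le d^{-1}e^{4(1-\delta)\tau+C\sqrt\kappa\tau}\le e^{-\delta\tau}.
\]
The exceptional set of Lemma~\ref{lem:vol} has probability at most $(\tau+1)e^{-d}$, and on it $\omega\|J\|^2\le d^2$ by (\ref{jac}).

In both cases (\ref{poin}) is at most $2d^{-\delta/4}$. By Markov's inequality, $W_0\in\Omega$ and $|a_T|\ge\kappa^2$ occur together with probability at most $C_\kappa d^{-\delta/4}$. If $W_0\in\Omega$ and $|a_T|<\kappa^2$, then Lemma~\ref{lem:end} gives $|a_t|<\kappa^2$ for all $t\le T$, and so $\dist^2(W_t,w_*)\ge1-2\kappa^2$. The failure probabilities sum to less than $\delta$ for $d\ge C_\delta$.
\end{proof}

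\subsection{How much do a few extra neurons save?}

For bounded $K$, the gain $\tau_1-\tau_K$ is smaller than the error $\delta\tau_1$ in Theorem~\ref{thm:main}. For a small initialization we can still identify it.

\begin{theorem}[time shift]\label{thm:shift}
In the setting of Theorem~\ref{thm:main}, assume also that $K\sigma^2\le(\eta/d)^8$. Let $w_t$ be the one-neuron trajectory started at the first column $w_0$ of $W_0$. Let $\Lambda$ and $p$ be the top eigenvalue and a top unit eigenvector of $M$, and put
\[
\Delta:=\left\lfloor\frac{\log\big(|W_0^\top p|/|w_0^\top p|\big)}{\log(1+\eta\Lambda)}\right\rfloor .
\]
With probability at least $1-\delta$, we have $|\Lambda-3|\le\delta$ and
\[
\sup_{t\ge0}\big|\dist(W_t,w_*)-\dist(w_{t+\Delta},w_*)\big|\le\delta .
\]
\end{theorem}

Since $W_0^\top p\sim N(0,\sigma^2I_K)$, the wide student is ahead by about $\frac1{6\eta}\log(1+\chi^2_{K-1}/\chi^2_1)$ iterations, where the two chi-square variables are independent. The proof is in Appendix~\ref{app:shift}. It builds on the principle that GD from a small initialization first performs a power iteration and then follows a rank-one trajectory \cite{LLL,SS}.

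\subsection{Can a larger initialization replace the extra neurons?}

The time $\tau_K$ depends on $K$ only through $K\sigma^2$. So with $n\gtrsim d\log d$ samples the answer is yes, to leading order. With fewer samples, a second neuron changes the landscape itself.

\begin{theorem}[two neurons versus one]\label{thm:two}
Let $d\ge C$, $n\ge Cd$ and $\eta\le c\min\{1,\sqrt n/d\}$. With probability at least $1-C/d$ over the data:
\begin{itemize}
\item[(a)] For every $K\ge2$, each $W$ with $\nabla f(W)=0$ and $\nabla^2f(W)\succeq0$ has $\dist(W,w_*)=0$. Moreover, $\dist(W_t,w_*)\to0$ for almost every $W_0\in\cL$.
\item[(b)] If $K=1$ and $n\le c\,d\log d$, then $f$ has a local minimum that is not global. Moreover, $\inf_t\dist(W_t,w_*)>0$ for a nonempty open set of initial points in $\cL$.
\end{itemize}
\end{theorem}

Part (a) applies to our Gaussian initialization, which lies in $\cL$ with probability at least $1-C/d$. The mechanism is as follows. A sample with a large label forces $|u_i|\approx|v_i|$. With one neuron this leaves two isolated values of $u_i$, and GD can be locked at the wrong one. With two neurons it leaves a circle, along which $u_i$ can move.

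For (a) we start from the test direction of McRae \cite{M1} and turn it along this circle on the largest samples. For (b) we move along the input with the largest label, a direction also used in \cite{LWW}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use Lemmas~\ref{lem:conc}, \ref{lem:approx}(a)--(c) and~\ref{lem:grad}, with $\eps$ a small absolute constant and $\eta L\le\frac12$.

(a) Suppose that $GW=0$ and $H\succeq0$. Then $\Eh r|u|^2=0$, so $\||u|^2\|_n\le\|v^2\|_n$ and $W\in\cD$. We have $g\le C\sqrt\eps$. This follows from Lemma~\ref{lem:grad} if $|a|\ge\sqrt\eps$, and from $H\succeq0$ and Lemma~\ref{lem:approx}(b) otherwise. Lemmas~\ref{lem:grad} and~\ref{lem:approx}(a) now give $\|r\|_n\le C\eps^{1/4}$ and $|a|=1+O(\eps^{1/4})$. Define
\[
\xi:=w_*-Wa/|a|^2=-W^\perp a/|a|^2,\qquad h:=\xi^\top x=\xi^\top z .
\]
From $GW=0$, and from (\ref{Flow}) with Lemma~\ref{lem:approx}(a), we get
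\begin{equation}\label{two}
\Eh rh^2=\Eh rv^2=-4f,\qquad 4f\ge3|\xi|^2 .
\end{equation}

Let $S$ consist of the $m$ samples with the largest values of $|u|^2+v^2$, with $m$ as in Lemma~\ref{lem:conc}(d). Outside $S$,
\begin{equation}\label{bulk}
\tfrac dn(|u|^2+v^2)\le\tfrac dn\cdot C\sqrt{n/(m+1)}\le C(d/n)^{1/4}\le\eps .
\end{equation}
For $i\in S$ choose a unit vector $b_i\perp u_i$. This is the only use of $K\ge2$. Let $Y$ have rows $h_ib_i^\top$, let $P$ be the projection onto the row space of $Z_S$, and let $b$ be any unit vector. Using the pseudoinverse $Z_S^+$, set
\[
V:=(I-P)\xi b^\top+Z_S^+Y .
\]
(If $m=0$, take $V=\xi b^\top$.) Then $V^\top w_*=0$, and $V^\top x_i=h_ib_i$ for $i\in S$. The two terms of $V$ are orthogonal and $\|Y\|_F=|Z_SP\xi|$. Hence Lemma~\ref{lem:conc}(d) gives $\|V\|_F^2\le(1+C\eps)|\xi|^2$.

On $S$ the integrand of $H[V,V]$ equals $rh^2$ exactly. Outside $S$ we use $\langle u,V^\top x\rangle^2\le(v^2+|r|)|V^\top x|^2$. With (\ref{two}), this gives
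\[
H[V,V]\le-4f+\Eh\,\one_{S^c}|r|\big(3|V^\top x|^2+h^2\big)+2\,\Eh\,\one_{S^c}v^2|V^\top x|^2 .
\]
By Lemma~\ref{lem:conc}(b) and (\ref{bulk}), the middle term is at most $C\eps^{1/4}|\xi|^2$. For the last average, take the set $E$ of Lemma~\ref{lem:conc}(c) for the product $v^2|V^\top x|^2$, whose mean is $\|V\|_F^2$. The samples outside $E$ contribute at most $(1+\eps)\|V\|_F^2$. Those in $E\setminus S$ contribute at most $C\eps\|V\|_F^2$, by Lemma~\ref{lem:conc}(b), (\ref{bulk}) and the bound $\|v^2\one_E\|_n\le(106\eps^8)^{1/4}$. Therefore
\[
0\le H[V,V]\le-4f+\tfrac52|\xi|^2\le-\tfrac23f .
\]
So $f=0$, and $\dist(W,w_*)=0$ by Lemma~\ref{lem:approx}(a).

The convergence claim follows by the argument of \cite{LSJR}. The iterates are bounded, $f$ is analytic, and Lemma~\ref{lem:approx}(c) gives sufficient decrease. Hence GD converges to a critical point \cite{AMA}. At a non-optimal critical point in $\cL$, the differential of $\Phi$ is invertible and has an eigenvalue larger than $1$. By the center-stable manifold theorem, the points whose orbits stay in a small neighborhood of it form a null set. Countably many such neighborhoods cover these critical points. Finally, preimages of null sets under $\Phi$ are null, because $\Phi$ is polynomial and its Jacobian determinant is not identically zero.

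(b) Let $j$ maximize $v_j^2$. With probability at least $1-C/d$ we have $\log n\le v_j^2\le4\log n$, $|z_j|^2\ge d/2$, $\Eh v^2\le1.1$ and $\Eh v^4\le4$. Condition on such values of $z_j$ and of all $v_i$. Put
\[
\xi:=-2v_jz_j/|z_j|^2,\qquad w^\circ:=w_*+\xi .
\]
Then $x_j^\top w^\circ=-v_j$, so $r_j=0$ at $w^\circ$. Also $|\xi|^2\le8v_j^2/d$, which is small. For $i\ne j$ we have $r_i=2v_ih_i+h_i^2$, where the $h_i=\xi^\top z_i$ are i.i.d.\ $N(0,|\xi|^2)$. By Chebyshev's inequality, $4f(w^\circ)\le5|\xi|^2\le40v_j^2/d$ with probability at least $1-C/n$.

Let $\mathcal C$ be the connected component of $w^\circ$ in the compact set $\{4f\le50v_j^2/d\}\subset\cL$. This set avoids two hyperplanes. If $x_j^\top w=0$, then $4f\ge v_j^4/n>50v_j^2/d$, provided $c<1/50$. If $w_*^\top w=0$, then $4f>1$ by (\ref{Flow}) and Lemma~\ref{lem:approx}(a). Hence $v_j(x_j^\top w)(w_*^\top w)$ has constant sign on $\mathcal C$. It is negative at $w^\circ$ and positive at $\pm w_*$.

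Thus $\mathcal C$ is a compact neighborhood of $w^\circ$ that misses $\pm w_*$. A minimizer of $f$ on $\mathcal C$ lies strictly below the defining level, so it is an interior point and a non-global local minimum. By Lemma~\ref{lem:approx}(c), a GD step from a point of $\mathcal C$ traces a segment inside the sublevel set. So GD never leaves $\mathcal C$.
\end{proof}

\section{Conclusion}

We determined how width changes the time that GD needs to learn a quadratic teacher neuron from $n\gtrsim d\log d$ samples. The gain is logarithmic in the width and saturates at an explicit threshold. With $n\asymp d$ samples, two neurons are necessary and sufficient for a benign landscape. Three questions remain open. Does Theorem~\ref{thm:main} hold with a constant step size when $n\ll d^2$? How many iterations are needed in Theorem~\ref{thm:two}(a)? How likely is a Gaussian initialization to be trapped in Theorem~\ref{thm:two}(b)? We have shown only that this probability is positive.

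\appendix

\section{Proof of Lemma~\ref{lem:conc} and Lemma~\ref{lem:approx}}\label{app:conc}

Bounds over all subsets of samples, and lower isometries on the positive semidefinite cone, are established tools; see \cite{M1,CJWX}. We prove the versions that we need.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For a $k\times k'$ standard Gaussian matrix with $k\le k'$, all $k$ singular values lie in $\sqrt{k'}\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{V}. Together with the inequalities of Markov and Chebyshev, this gives (a). It gives (d) by a union bound with $t=\eps\sqrt d/2$, because $\log\binom nm\le\eps^2d/16$ when $n/d$ is large.

(b) A union bound also shows that, with probability at least $1-Ce^{-d}$, every set $S$ of $\theta n$ samples satisfies
\[
\|\Eh\one_Sxx^\top\|\le C\big(d/n+\theta\log(e/\theta)\big).
\]
The set $\{\rho>y\}$ has $\theta\le\min\{1,\|\rho\|_n^2/y^2\}$. Integrating over $0\le y\le\max_i\rho_i$ proves (b).

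(c) Assume $\|A\|_*,\|B\|_*\le1$ and fix $R\ge1$. Let $[y]$ denote $y$ clipped to $[-R,R]$, and let $\chi(y):=\min\{1,(|y|-R+1)_+\}$. With independent random signs $\zeta_i$,
\[
\E\sup_A|\Eh\zeta q_A|=\E\|\Eh\zeta xx^\top\|\le2\,\E\|\Eh xx^\top-I\|+n^{-1/2}\le C\sqrt{d/n}.
\]
Composing a class with a $k$-Lipschitz function that vanishes at $0$ multiplies such an average by at most $2k$ \cite[Theorem 4.12]{LT}. We apply this to $\chi(q_A)$, and twice to $4[q_A][q_B]=([q_A]+[q_B])^2-([q_A]-[q_B])^2$. By symmetrization and the bounded differences inequality, with probability at least $1-Ce^{-d}$ the empirical means of $\chi(q_A)$ and $[q_A][q_B]$ are uniformly within $CR^2\sqrt{d/n}$ of their expectations.

The variable $|q_A|$ is at most a convex combination of $\chi_1^2$ variables, so it has a uniform exponential tail. Hence $E:=\{\max(|q_A|,|q_B|)>R\}$ contains a fraction at most $C(e^{-cR}+R^2\sqrt{d/n})$ of the samples. The error in (c) is then at most $CR^2(e^{-cR}+R^2\sqrt{d/n})$. Choose $R$ large, and then $n/d$ large.
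\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Every set $E$ from Lemma~\ref{lem:conc}(c) satisfies $\|v^2\one_E\|_n\le(\eps^8\Eh v^8)^{1/4}\le C\eps^2$. Also, if $q_Aq_B\ge0$, then
\begin{equation}\label{onesided}
\Eh q_Aq_B\ge\E q_Aq_B-\eps\|A\|_*\|B\|_* .
\end{equation}

(a) The matrix $A=WW^\top-w_*w_*^\top$ has at most one negative eigenvalue. Hence $\|A\|_*^2\le(|\tr A|+2\|A\|_F)^2\le3\E q_A^2$. Now use (\ref{onesided}) with $B=A$, and then (\ref{Flow}).

(b) On $\cD$ we have $(1-\eps)s\le\Eh|u|^2\le5$. Since $\max_i\rho_i\le\sqrt n\|\rho\|_n$, Lemma~\ref{lem:conc}(b) gives
\begin{equation}\label{weights}
\|\Eh\rho\, xx^\top\|\le\tfrac L{20}\|\rho\|_n\qquad\text{for all }\rho\ge0 .
\end{equation}
Taking $\rho=3|u|^2+v^2$ bounds $\|G\|$ and $\|H\|$. The trace is $\tr H=\Eh|x|^2(Kr+2|u|^2)$, which we estimate by Lemma~\ref{lem:conc}(a).

For a unit vector $b$, the other two claims concern the averages of $r\cdot v\langle u,b\rangle$, $r\cdot v^2$ and $v^2\langle u,b\rangle^2$. Each is a product of two quadratic forms of bounded nuclear norm, and is at most $|v|(|u|+|v|)^3$ in absolute value. By H\"older's inequality, its set $E$ contributes at most $C\|v^2\one_E\|_n^{1/2}\le C\eps$. So each average is within $C\eps$ of its expectation. The claims follow from the formula for $\bar G$ and from (\ref{Hpar}).

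(c) On $\cL$ we have $\||u|^2\|_n\le\|r\|_n+\|v^2\|_n<4$. As long as the segment stays in $\cD$, the inequality follows from $\|H\|\le L$, and it keeps the segment in $\cL$. By continuity the segment never reaches the boundary of $\cD$.

(d) Lemma~\ref{lem:conc}(b) now gives $\|\Eh\one_Ev^2xx^\top\|\le C\eps^2$. With Lemma~\ref{lem:conc}(c), this proves the bound on $M$. Apart from $-\langle V,MV\rangle$, all terms of $\langle V,GV\rangle$ and $H[V,V]$ are averages of nonnegative products, to which (\ref{onesided}) applies.

Finally, let $|b|=\|V\|_F=1$. The two products that make up $H[w_*b^\top,V]$ are bounded by $2(|u|^2+v^2)|v||V^\top x|$. By the Cauchy--Schwarz inequality, each of their sets $E$ contributes at most $C(\Eh\one_Ev^2|V^\top x|^2)^{1/2}\le C\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:grad} and Lemma~\ref{lem:end}}\label{app:end}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
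We have the identity $4f=\Eh v^4-\Eh|u|^4+2\langle\nabla f,W\rangle$. By (\ref{onesided}),
\[
\Eh|u|^4+C\eps\ge s^2+2\mu^2\ge(s+2\mu)^2/3=(3-g)^2/3\ge3-2g .
\]
This proves the first inequality. For the second, take the inner product of the formula for $(\nabla f)^\top w_*$ in Lemma~\ref{lem:approx}(b) with $a/|a|$.

If $W\in\cL$ and $|a|\le0.1$, then (\ref{F}) and Lemma~\ref{lem:approx}(a) give $(s-1)^2+2\mu^2\le1.2$. Hence $\mu\le0.8$ and $s+2\mu\le1+\sqrt{3.6}<2.9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:end}]
By Lemma~\ref{lem:approx}(b), $|a_{t+1}|\ge(1+\eta g_t)|a_t|-C\eta\eps$. By Lemma~\ref{lem:grad}, this is at least $|a_t|$ when $\kappa^2\le|a_t|\le0.1$. It is at least $0.1-C\eta$ when $|a_t|>0.1$. So $|a_t|\ge\kappa^2$ for all $t$.

Lemma~\ref{lem:grad} now gives $f\le C(\|\nabla f\|_F+\eps)/\kappa^2$ along the trajectory. While $f>\kappa^2$, each step therefore decreases $f$ by at least $c\eta\kappa^8$. So $f\le\kappa^2$ after $C_\kappa/\eta$ steps.

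Suppose that $f\le\kappa^2$, so that $|a|=1+O(\kappa)$. Put $q=a/|a|$, $h=u-vq$ and $\xi=Wq-w_*$. Then $r=2\langle u,h\rangle-|h|^2=2v\,\xi^\top x+|h|^2$, and so $r|h|^2\ge-v^2(\xi^\top x)^2$. Therefore
\[
2\langle\nabla f,W-w_*q^\top\rangle=\Eh r^2+\Eh r|h|^2\ge4f-\xi^\top M\xi\ge4f-(3+C\eps)|\xi|^2 .
\]
We have $|\xi|^2=(|a|-1)^2+|W^\perp a|^2/|a|^2$, so (\ref{Flow}) gives $4f\ge(4-C\kappa)|\xi|^2$. The right side above is thus at least $cf$. As $\dist(W,w_*)\le Cf^{1/4}$, we get $\|\nabla f\|_F\ge cf^{3/4}$. By Lemma~\ref{lem:approx}(c), each further step increases $f^{-1/2}$ by at least $c\eta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cone}, Lemma~\ref{lem:noise} and Lemma~\ref{lem:vol}}\label{app:plateau}

On $\cD$, every eigenvalue $y$ of $G$ or $H$ lies in $[-4,L]$, because $\|M\|\le4$. Since $\eta L\le\eps$,
\begin{equation}\label{square}
\eta y^2\le\eps|y|\le\eps(y+8).
\end{equation}

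\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Let $b=V^\top w_*$. Since $|b|\le2\kappa^2$, we have $\|V\|_F\le4\kappa$. The segment from $W$ to $W'$ lies in $\cD$. On it $|a|\le\kappa^2$, and $s$ and $\mu$ stay within $C\kappa$ of their values at $W$.

Write $V_+=(I-\eta\tilde H)V$, where $\tilde H$ is the average of $H$ over the segment. Split $\tilde H$ into blocks along the parallel and perpendicular components. By Lemma~\ref{lem:approx}(d), (\ref{Hpar}) and (\ref{Hlow}),
\[
\tilde H_{\parallel\parallel}\preceq(-g+C\kappa)I,\qquad\|\tilde H_{\perp\parallel}\|\le C\kappa^2,\qquad(s-1-C\kappa)I\preceq\tilde H_{\perp\perp}\preceq LI .
\]
Using $\|V^\perp\|_F\le|b|/\kappa$, we obtain
\[
|V_+^\top w_*|\ge\big(1+\eta(g-C\kappa)\big)|b|,\qquad\|V_+^\perp\|_F\le\big(1+\eta(1-s+C\kappa)\big)|b|/\kappa .
\]
By Lemma~\ref{lem:grad}, $g-(1-s)=2-2\mu\ge0.4$. So $V_+$ lies in the cone. The exponential form of the bound follows since $\eta\le\kappa$.
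\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The origin is a fixed point of $\Phi$ in $\cP$. If some $W_j$ with $j\le t$ lay in the cone, then so would $W_t$, by Lemma~\ref{lem:cone}. That would give $s_t\le2\kappa^2<\kappa$. Hence $|a_j|^2\le\kappa^2s_j$ for all $j\le t$.

By (\ref{square}) and Lemma~\ref{lem:approx}(d), $(I-\eta G)^2\preceq I-2\eta\bar G+C\eta\eps I$. Thus, with $\beta_j:=1+2\eta(1-s_j)+C\eta\eps$,
\[
Q_{j+1}\preceq\beta_jQ_j-4\eta Q_j^2+4\eta a_ja_j^\top .
\]
The function $y\mapsto\beta_jy-4\eta y^2$ increases on $[0,6]$. Therefore
\[
\mu_{j+1}\le\beta_j\mu_j-4\eta\mu_j^2+4\eta|a_j|^2,\qquad s_{j+1}\le\beta_js_j+4\eta|a_j|^2 .
\]
Let $\psi:=\mu+\kappa s$. Then $\mu^2\ge(\mu-6\kappa)\psi$ and $|a_j|^2\le\kappa\psi_j$. It follows that
\[
\psi_{j+1}\le\psi_j\exp\big(2\eta(1-s_j-2\mu_j+C\kappa)\big).
\]
Multiply over $j<t$, and use $\psi_0\le2s_0$ and $\psi_t\ge\kappa^2$.
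\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $N=dK$, and let $J_t$ be the Jacobian of $W_0\mapsto W_t$. The map $\Phi$ is injective on the convex set $\cD$, since $\eta L<1$. So $W_0\mapsto W_t$ is injective on $\Omega$, and its image lies in the Frobenius ball of radius $\sqrt6$. The density of $W_0$ is at most $(2\pi\sigma^2)^{-N/2}$. A change of variables gives
\[
\E[\one_\Omega\det J_t]\le(2\pi\sigma^2)^{-N/2}(12\pi e/N)^{N/2}=(6e)^{N/2}e^{N\ell}.
\]
By Markov's inequality, $\frac1N\log\det J_t\le\ell+C$ on $\Omega$, outside a set of probability $e^{-N}$.

On the other hand, (\ref{square}) gives $\log(1-\eta y)\ge-\eta y-\eta\eps(y+8)$. With the formula for $\tr H$ in Lemma~\ref{lem:approx}(b), we get
\[
\tfrac1N\log\det(I-\eta H_j)\ge\eta(1-s_j-2s_j/K-C\eps).
\]
This proves the claim for one value of $t$. Take a union bound over the multiples of $\lceil1/\eta\rceil$ up to $T$. Between two such times the sum increases by at most $2$.
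\end{proof}

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

\begin{proof}
Choose $\kappa$ small in terms of $\delta$, then $C_\delta$ large, and condition on the data as in Theorem~\ref{thm:main}. By Lemma~\ref{lem:approx}(d), $\Lambda=3+O(\eps)$ and $p=\pm w_*+O(\eps)$, and the other eigenvalues of $M$ are $1+O(\eps)$.

Put $\beta=1+\eta\Lambda$, $\rho=|W_0^\top p|$, $q=W_0^\top p/\rho$ and $\rho_t=\rho\beta^t$. By (\ref{ball}) and Chebyshev's inequality, with probability at least $1-C/\sqrt d$,
\begin{equation}\label{init}
\|W_0\|_F\le d\rho,\qquad d^2\rho\le\eta^4,
\end{equation}
and the same holds for $w_0$ with $\rho'=|w_0^\top p|$ in place of $\rho$.

\emph{The linear stage.} We have $\Phi(W)=(I+\eta M)W-\eta BW$, where $B=\Eh|u|^2xx^\top$. By (\ref{weights}), $\|B\|^2\le L^2\Eh|u|^4\le L^2s\|B\|$. So $\|BW\|_F\le L^2\|W\|_F^3$. The eigenvalues of $I+\eta M$ other than $\beta$ are at most $\sqrt\beta$. Hence
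\[
\|(I+\eta M)^tW_0-\rho_tpq^\top\|_F\le d\sqrt{\rho\rho_t}.
\]
We claim that $\|W_t\|_F\le2(\rho_t+d\sqrt{\rho\rho_t})$ as long as $\rho_t\le2\eta^2$. If this holds before time $t$, then summing geometric series gives
\[
\|W_t-(I+\eta M)^tW_0\|_F\le\sum_{j<t}\beta^{t-j}\eta L^2\|W_j\|_F^3\le CL^2\rho_t\big(\rho_t^2+d^3\rho^{3/2}\rho_t^{1/2}\big)\le C\eta^2\rho_t .
\]
The last step uses (\ref{init}) and $L\le1/\eta$. This closes the induction.

Let $t_0$ be the first time with $\rho_t\ge\eta^2$. Then $W_{t_0}=\eta^2pq^\top+O(\eta^3)$. By the definition of $\Delta$, we have $\rho_t/\beta\le\rho'\beta^{t+\Delta}\le\rho_t$. The same argument therefore gives $w_{t_0+\Delta}=\pm\eta^2p+O(\eta^3)$. For $t\le t_0$, both $W_t$ and $w_{t+\Delta}$ have norm $O(\eta^2)$, so the assertion holds at these times.

\emph{The nonlinear stage.} With the sign above, set $U_t:=\pm w_{t+\Delta}q^\top$. This is a GD trajectory of width $K$, and $\dist(U_t,w_*)=\dist(w_{t+\Delta},w_*)$. Both $W_{t_0}$ and $U_{t_0}$ lie in $\cL$, because $\Eh|u|^4\le L^2s^2$. Both lie in the cone and have $|a|\ge\eta^2/2$.

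Apply Lemma~\ref{lem:cone} with $W=0$, where $g=3$. It shows that their parallel components grow by a factor at least $e^{\eta(3-C\kappa)}$ per step until they leave $\cP$. By Lemma~\ref{lem:end}, both distances are at most $C\sqrt\kappa\le\delta$ from some time $t_1$ on, where
\[
\eta(t_1-t_0)\le(\tfrac13+C\kappa)\log\eta^{-2}+C_\kappa .
\]
On $\cD$ we have $-\Lambda I\preceq H\preceq LI$, so $\Phi$ is $\beta$-Lipschitz there. For $t_0\le t\le t_1$ this gives
\[
\|W_t-U_t\|_F\le C\eta^3e^{\Lambda\eta(t_1-t_0)}\le C_\kappa\eta^{1-C\kappa}\le\delta ,
\]
because $\eta\le1/C_\delta$. Since $\dist(\cdot,w_*)$ is $1$-Lipschitz, the theorem follows.
\end{proof}

\end{document}
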